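# The critical number of measurements for functional regression on a random manifold

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study nonparametric regression on a functional predictor that lies on an unknown $d$-dimensional manifold and is recorded, with noise, at a fixed number $m$ of uniformly distributed times. The manifold is a realization of a Gaussian cosine series, from a family that includes Matérn fields, with smoothness indices $\nu$ in time and $\alpha>2$ along the manifold. The predictor may have any bounded density, and the regression functional is Lipschitz and is evaluated at fully observed curves. We prove that, for almost every realization, the minimax risk undergoes a phase transition at $m_c=d\nu/\alpha$. If $m>m_c$, an explicit estimator converges at a polynomial rate without knowledge of the manifold or of the noise distribution. If $m<m_c$, the minimax risk is at least a negative power of the logarithm of the sample size, even when the manifold is known and the noise is Gaussian. For densities bounded away from zero, we show that below the threshold the functional is not identifiable under a two-point noise law. The case $m=m_c$ and the optimal exponents are left open.

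*Some key words*: Contamination; Functional nonparametric regression; Intrinsic dimension; Measurement error; Phase transition; Sparse design.

## 1. INTRODUCTION

Nonparametric regression on a sparsely observed curve faces two logarithmic barriers. The first is due to infinite dimensionality and is present even when the curves are fully observed (Mas, 2012). Building on the manifold representations of Chen & Müller (2012), Lin & Yao (2021) removed it by supposing that the predictor lies on a finite-dimensional manifold. They smooth each curve and then fit a local linear model on an estimated tangent space. Their error bound contains a negative power of the number $m$ of measurements per curve, so it gives a polynomial rate in the sample size $n$ only if $m$ grows polynomially with $n$. For bounded $m$, their Supplementary Material reports simulations based on the method of Yao et al. (2005), and suggests that contamination may sometimes bury the manifold.

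The second barrier is due to measurement error. Under Gaussian noise of fixed variance, worst-case rates are logarithmic both for regression (Fan & Truong, 1993) and for manifold estimation (Genovese et al., 2012). The rates obtained by Guha Niyogi & Dey (2026) for Banach-valued predictors with Gaussian error are also logarithmic. Phase transitions in $m$ are known for means and covariances (Cai & Yuan, 2011; Zhang & Wang, 2016) and for linear regression (Zhou et al., 2023; Cai & Li, 2026). They describe how fast $m$ must grow for discretization to become negligible, and do not tell us when a bounded $m$ supports nonlinear regression.

We determine when the contamination buries a typical manifold. Our starting point is Example 1 in the Supplementary Material of Lin & Yao (2021), a circle of curves with infinitely many principal component scores that oscillate faster and faster along the circle. We replace those scores by independent random fields. Suppose that the $k$th score oscillates at frequency $k^\gamma$. The first $J$ scores then divide the manifold into about $J^{\gamma d}$ cells, while $m$ measurements per curve give access to about $J^m$ moments of these scores. We show that comparing these two counts gives the exact threshold. When $m>\gamma d$ both barriers disappear, and when $m<\gamma d$ no procedure attains a polynomial rate uniformly over bounded densities. To our knowledge, no such threshold has been established before.

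Several ingredients have precedents. Random fields serve as models of manifolds in Lawrence (2005) and Whiteley et al. (2022). Anderson et al. (2014) and Bhaskara et al. (2014) showed that randomly perturbed finite mixtures in high dimension can be learned from low-order moments, and Lemma 2 is related to the bounds on polynomial kernel matrices of Ghorbani et al. (2021). The lower bounds use moment matching, as in Wu & Yang (2020), and the small-ball method of Koltchinskii & Mendelson (2015). The main new step is Lemma 4. It compares the manifold with a Gaussian process one scale at a time, which allows a single bounded density to conceal the regression functional from moments at all frequencies.

Section 2 describes the model and the estimator, and Section 3 states the results. The main proofs are in Section 4 and the technical lemmas in Section 5.

## 2. ESTIMATION OF FUNCTIONAL REGRESSION ON A RANDOM MANIFOLD

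### 2.1. The manifold

Let $\phi_1=1$ and $\phi_k(t)=\sqrt2\cos\{(k-1)\pi t\}$ for $k\ge2$. These form an orthonormal basis of $\mathcal L^2=\mathcal L^2[0,1]$, and $\mathcal H_J$ denotes the span of the first $J$ of them. Let $S\subset\mathbb R^p$ be a smooth closed submanifold of dimension $d\geq1$, with normalized volume measure $\lambda$. Given a smooth map $b:\mathbb R^p\to\mathcal H_{k_0}$, we set $\mathcal M=\Phi(S)$, where

$$
\Phi(\theta)=b(\theta)+\sum_{k\ge1}a_k\xi_k(\theta)\phi_k,\qquad \xi_k(\theta)=Z_k(\tau_k\theta). \tag{1}
$$

The projection of $\Phi$ on $\mathcal H_J$ is written $\Phi_J$. The following assumptions hold throughout.

(A1) The $Z_k$ are independent copies of a centred stationary Gaussian field on $\mathbb R^p$ with $C^2$ paths. Its covariance satisfies $\rho(0)=1$ and $0\le\rho(u)\le Ce^{-c|u|}$ for some $c,C>0$.

(A2) The positive constants $a_k$ and $\tau_k$ satisfy $a_k\asymp k^{-\nu-1/2}$ and $\tau_k\asymp k^\gamma$, where $\gamma>0$ and $\alpha=\nu/\gamma>2$.

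The critical number of measurements will be

$$
m_c=\gamma d=d\nu/\alpha .
$$

**PROPOSITION 1.** *Almost surely, $\Phi_J(\theta)(t)$ converges uniformly on $S\times[0,1]$ as $J\to\infty$ along powers of two, the curves in $\mathcal M$ are uniformly Hölder of every order below $\nu$, and $\Phi$ is a $C^2$ embedding of $S$ into $\mathcal L^2$.*

*Proof.* The first two claims follow from Lemma 1(b) and Bernstein's inequality for trigonometric polynomials. Since $\sum_k a_k^2\tau_k^4\log^2k<\infty$, Lemma 1(a) shows that (1) can be differentiated twice term by term in $\mathcal L^2$.

Bulinskaya's lemma states that a $C^1$ random field with locally bounded marginal densities almost surely avoids zero if its target has larger dimension than its domain (Azaïs & Wschebor, 2009, Proposition 6.11). Take the first $2d+1$ coordinates of $\Phi$. Apply the lemma to their differences on $\{(\theta,\theta'):\theta\ne\theta'\}$, and to their derivatives on the unit tangent bundle of $S$. These Gaussian vectors are nondegenerate because $\rho$ has a spectral density. Hence $\Phi$ is an injective immersion. □

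The same calculation shows that $\Phi$ is $C^r$ for every integer $r<\alpha$ for which the $Z_k$ are $C^r$. Thus $\nu$ indexes the smoothness of the curves and $\alpha$ that of the manifold.

*Example* 1. Consider the Matérn field of smoothness $\nu>2$ on $\mathbb R^p\times[0,1]$, with reflecting boundaries in time. Its cosine coefficients are independent, with spectral densities proportional to $(\tau_k^2+|u|^2)^{-\nu-(p+1)/2}$, where $\tau_k^2=\tau_1^2+\pi^2(k-1)^2$. It has the form (1) with $\gamma=1$, so $m_c=d$. The anisotropic spectral densities $(k^{2\gamma}+|u|^2)^{-\alpha-1/(2\gamma)-p/2}$ give any other value of $\gamma$.

*Example* 2. Let $b$ embed a sphere, a rotation group or a Klein bottle into $\mathcal H_{k_0}$. Multiplying all the $a_k$ by a positive constant does not change $m_c$, so the results cover arbitrarily small random perturbations of $b(S)$.

### 2.2. The data and the estimator

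The map $\Phi$ is drawn once and then held fixed. By Proposition 1, we may identify functions on $\mathcal M$ with functions on $S$. We observe $n$ independent copies of $(Y,T_1,W_1,\ldots,T_m,W_m)$, where

$$
Y=g(X)+\varepsilon,\qquad W_l=X(T_l)+\zeta_l,\qquad X=\Phi(\theta).
$$

Fix $C_f>1$ and $\sigma>0$, and let $\mathcal P(\Phi)$ be the set of models that satisfy the following conditions.

(B1) The variable $\theta$ has a density $f\le C_f$ with respect to $\lambda$.

(B2) As a function on $S$, $g$ satisfies $|g|\le1$ and $|g(\theta)-g(\theta')|\le|\theta-\theta'|$.

(B3) Given $X$, the response and the $m$ pairs $(T_l,W_l)$ are independent, and each $T_l$ is uniform on $[0,1]$. Also $E(\varepsilon\mid X)=E(\zeta_l\mid X,T_l)=0$, and the corresponding conditional variances are at most $\sigma^2$.

The density, the functional and the noise laws may depend on $\Phi$ in any way. The risk is

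$$
R(\hat g)=E\int[\hat g\{\Phi(\theta)\}-g(\theta)]^2f(\theta)\,\mathrm d\lambda(\theta),
$$

where the expectation is over the sample only.

For a positive integer $J$, let $I_l=\{k:lJ<k\le(l+1)J\}$, and let $\Pi_l$ be the projection on the span of $\{\phi_k:k\in I_l\}$. At a curve $x$, define

$$
\hat g(x)=\operatorname{clip}\left\{\frac{\sum_{i=1}^nY_iU_i(x)}{\sum_{i=1}^nU_i(x)}\right\},\qquad U_i(x)=\prod_{l=1}^mW_{il}\,(\Pi_lx)(T_{il}). \tag{2}
$$

Here clip denotes truncation to $[-1,1]$, and a ratio with zero denominator is set to zero. Each measurement is matched against one frequency band of $x$. The estimator does not recover individual curves or estimate tangent spaces.

## 3. THEORETICAL PROPERTIES

We begin above the threshold.

**THEOREM 1.** *Let $m>m_c$ and $\kappa=\min(1,2\gamma,m-m_c)$. For almost every $\Phi$ and every $\epsilon>0$, there is a constant $C$ such that, for all $n$ and $J$,*

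$$
\sup_{\mathcal P(\Phi)}R(\hat g)\le CJ^\epsilon\left(J^{-\kappa}+n^{-1}J^{2\nu m+2m_c}\right)^{1/3}.
$$

*On the subclass where $f\ge c_f$ for a fixed $c_f>0$, the power $1/3$ can be replaced by $1$. In particular, put $\beta=\kappa/(\kappa+2\nu m+2m_c)$ and take $J\asymp n^{\beta/\kappa}$. Then, for every $\epsilon>0$, the two risks are $O(n^{-\beta/3+\epsilon})$ and $O(n^{-\beta+\epsilon})$.*

Any $J\asymp n^a$ with $0<a<1/\{2m(\nu+1)\}$ gives a polynomial rate, so tuning requires only an upper bound on $\nu$. When $\alpha>d\nu$, one noisy measurement per curve is enough.

Suppose that the numbers of measurements $m_i$ are independent and identically distributed, and independent of the other variables. The theorem can then be applied to the subjects with $m_i>m_c$. Under the design $m_i\sim1+\mathrm{Poisson}(3)$ simulated by Lin & Yao (2021), a polynomial rate is therefore attainable whatever the value of $m_c$.

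The next result shows that the threshold cannot be lowered. For an integer $s\ge1$, let $\mathcal P_s(\Phi)\subset\mathcal P(\Phi)$ consist of the models with two further properties: the errors $\varepsilon,\zeta_1,\ldots,\zeta_m$ are independent $N(0,\sigma^2)$ variables, independent of $X$ and the times, and $g$ has an extension with $C^s(\mathbb R^p)$ norm at most one.

**THEOREM 2.** *Let $m<m_c$, $s\ge1$ and $A>4s\gamma m/(m_c-m)$. For almost every $\Phi$ and all sufficiently large $n$,*

$$
\inf_{\tilde g}\ \sup_{\mathcal P_s(\Phi)}R(\tilde g)\ge(\log n)^{-A},
$$

*where the infimum is over all estimators, including those that use $\Phi$ and $\sigma$.*

Thus, for $m\ne m_c$, a polynomial minimax rate over $\mathcal P(\Phi)$ or $\mathcal P_s(\Phi)$ is possible if and only if $m>m_c$. Knowing the manifold or the Gaussian noise law does not move the threshold. For the isotropic Matérn field, $d+1$ measurements give a polynomial rate and $d-1$ do not.

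For fixed $\alpha$, smoother curves require more measurements. Methods that first recover each curve benefit from smoothness, but here it is the high frequencies that carry the information about position on the manifold.

Since $C_f>1$ is arbitrary, the densities used in Theorem 2 can be arbitrarily close to uniform in total variation. They need not be bounded away from zero, and we have not proved the theorem under that additional restriction. The following result shows that the same threshold applies to such densities if the noise may be any law allowed by (B3).

**THEOREM 3.** *Let $m<m_c$. For almost every $\Phi$ and every $\epsilon>0$, there are a density $f$ with $|f-1|\le\epsilon$ and a nonzero $C^\infty$ function $g$ on $S$ satisfying* (B2) *such that*

$$
E\Big\{g(X)\prod_{l\in I}X(t_l)\Big\}=0\qquad\text{for all }I\subset\{1,\ldots,m\},\ t\in[0,1]^m. \tag{3}
$$

*Consequently, if $\sigma\ge\max(1,\sup_{x\in\mathcal M}\|x\|_\infty)$ and $Y$ and the $W_l$ take only the values $\pm\sigma$, then the functionals $g$ and $0$ generate the same distribution of the data.*

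The sparse data also reveal whether $m$ exceeds the threshold. Let $\pi_l(t,t')=\sum_{k\in I_l}\phi_k(t)\phi_k(t')$ and $n'=\lfloor n/2\rfloor$. For $m\ge2$, define

$$
\hat u=\frac1{n'}\sum_{i=1}^{n'}\prod_{l=1}^mW_{2i-1,l}W_{2i,l}\,\pi_l(T_{2i-1,l},T_{2i,l}),\qquad
\hat v=\frac1n\sum_{i=1}^nW_{i1}W_{i2}\,\pi_1(T_{i1},T_{i2}),
$$

and $\hat m_c=-\log\{\max(\hat u/\hat v^m,J^{-m})\}/\log J$.

**THEOREM 4.** *For almost every $\Phi$ and every model in $\mathcal P(\Phi)$, the following statements hold.*

(a) *If $m\ge2$, $J\to\infty$ and $\log J=o(\log n)$, then $\hat m_c\to\min(m,m_c)$ in probability.*

(b) *If $m\ge2\lfloor m_c\rfloor+4$ and $f$ is bounded away from zero, then $\mathcal M$ can be estimated with Hausdorff error $O_P(n^{-c})$ in $\mathcal L^2$ for some $c>0$. The tuning of the estimator depends only on $(d,\nu,\gamma)$.*

For the isotropic Matérn field with $m>d$, part (a) provides a consistent estimator of the intrinsic dimension. We do not claim that the number of measurements in part (b), or the exponents in Theorems 1 and 2, are optimal. The lower bounds also do not cover classes of densities with prescribed smoothness.

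## 4. PROOFS OF MAIN THEOREMS

Constants $c,C>0$ may change from line to line. They may depend on $\Phi$, except in bounds on expectations or probabilities taken over $\Phi$. We take $J\ge k_0$ and write $h=J^{-\gamma}$, so that $h^d=J^{-m_c}$. Put $v_l=\sum_{k\in I_l}a_k^2\asymp J^{-2\nu}$ and

$$
K_l(\theta,\theta')=v_l^{-1}\langle\Pi_l\Phi(\theta),\Phi(\theta')\rangle=\sum_{k\in I_l}\frac{a_k^2}{v_l}\xi_k(\theta)\xi_k(\theta').
$$

Let $\bar K_l$ be the expectation of $K_l$ over $\Phi$, and define the pointwise products $K=\prod_{l\le m}K_l$ and $\bar K=\prod_{l\le m}\bar K_l$. Kernels are identified with integral operators on $L^2(\lambda)$. By (A1) and (A2),

$$
0\le\bar K_l(\theta,\theta')\le Ce^{-c|\theta-\theta'|/h},\qquad \bar K_l(\theta,\theta')\ge1/2\ \text{ if }|\theta-\theta'|\le ch. \tag{4}
$$

Balls of radius $r\le1$ centred on $S$ have measure of order $r^d$. Hence, for $j\ge0$,

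$$
\sup_\theta\int|\theta-\theta'|^je^{-c|\theta-\theta'|/h}\,\mathrm d\lambda(\theta')\le Ch^{d+j}. \tag{5}
$$

*Proof of Theorem* 1. By the Borel–Cantelli lemma, almost surely the bounds in Lemmas 1 and 2 hold for all large $J$. The remaining values of $J$ are absorbed into $C$.

Let $v=v_1\cdots v_m$. Let $\hat N(\theta)$ and $\hat D(\theta)$ be the numerator and denominator in (2) at $x=\Phi(\theta)$, each divided by $nv$. By (B3), $E\{U_i(x)\mid X_i\}=\prod_l\langle\Pi_lx,X_i\rangle$, and so

$$
E\hat N=K(gf),\qquad E\hat D=Kf .
$$

The curves are uniformly bounded, so $E\{U_i(x)^2\mid X_i\}\le C\prod_l\|\Pi_lx\|^2=CvK(\theta,\theta)$. By Lemma 1(c), the variances of $\hat N(\theta)$ and $\hat D(\theta)$ are at most $CJ^{2\nu m}/n$.

Put $D=\bar Kf$ and $\Delta=|\hat N-gD|+|\hat D-D|$. From (B1), (B2), (4) and (5), we have $|\bar K(gf)-gD|\le Ch^{d+1}$. Together with Lemma 2, this gives

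$$
h^{-2d}E\int\Delta^2\,\mathrm d\lambda\le C\left(h^2+h^{-2d}\|K-\bar K\|_{op}^2+\frac{J^{2\nu m}}{nh^{2d}}\right)\le CJ^\epsilon\left(J^{-\kappa}+\frac{J^{2\nu m+2m_c}}n\right). \tag{6}
$$

Considering separately the cases $|\hat D-D|\le D/2$ and $|\hat D-D|>D/2$ shows that $|\hat g-g|\le4\min(1,\Delta/D)$. If $f\ge c_f$, then $D\ge ch^d$ by (4), and (6) gives the claim for this subclass.

In general, partition $S$ into $O(h^{-d})$ sets of diameter at most $ch$. On each such set $Q$, we have $D\ge2^{-m}\int_Qf\,\mathrm d\lambda$. Therefore

$$
\int(f/D)\,\mathrm d\lambda\le Ch^{-d}. \tag{7}
$$

By Hölder's inequality,

$$
\int f\min(1,\Delta/D)^2\,\mathrm d\lambda\le\int f(\Delta/D)^{2/3}\,\mathrm d\lambda\le\Big(\int f\Delta^2\,\mathrm d\lambda\Big)^{1/3}\Big(\int\frac fD\,\mathrm d\lambda\Big)^{2/3}.
$$

The conclusion follows from (6), (7) and Jensen's inequality. □

Both lower bounds use the following construction. Fix $\epsilon_0\in(0,1/10]$. Tile $\mathbb R^p$ by cubes $Q$ of side $r\le1$, and let $Q'$ be the concentric subcube that has a fraction $1-\epsilon_0$ of the volume of $Q$. By averaging over translations, we can choose the tiling so that $S_r=S\cap\bigcup Q'$ satisfies $\lambda(S_r)\ge1-\epsilon_0$.

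Let the $\psi_Q$ be rescaled copies of one smooth function with values in $[0,1]$, equal to one on $Q'$ and supported inside $Q$. With independent uniform signs $e_Q$, independent of $\Phi$, put

$$
\psi_r=\sum_Qe_Q\psi_Q .
$$

Then $|\psi_r|=1$ on $S_r$ and $\|\psi_r\|_{C^s}\le Cr^{-s}$.

For an integer $L\ge1$, let $\mathcal V_L$ be the linear span of the functionals

$$
x\mapsto\prod_{l=1}^mx(t_l)^{j_l},\qquad t\in[0,1]^m,\quad 0\le j_1,\ldots,j_m\le L .
$$

This space contains the constants and is invariant under translation of $x$ by a continuous function. Below, $J_0\le J_1$ are always powers of two.

*Proof of Theorem* 2. Choose $\epsilon_0$ with $(1-4\epsilon_0)^{-1}\le C_f$, and choose $\eta>2m/(m_c-m)$ with $2s\gamma\eta<A$. For $L$ a power of two, take $J_0\asymp L^\eta$, $r=J_0^{-\gamma}$ and $\omega=\psi_r1_{S_r}$.

*Step* 1. We show that no member of $\mathcal V_L$ can predict the sign $\omega$. Define

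$$
\Omega_L=\sup_{J_1\ge J_0}\ \sup_{F\in\mathcal V_L}\Big|\int\omega\,1\{F(\Phi_{J_1})\le0\}\,\mathrm d\lambda\Big| .
$$

First consider $J_1=J_0$. Draw a point $\vartheta_Q$ from the normalized restriction of $\lambda$ to each $Q'$ of positive measure. The integral is the expectation over these points of

$$
\sum_Qe_Q\lambda(Q')1[F\{\Phi_{J_0}(\vartheta_Q)\}\le0].
$$

Since $\sum_Q\lambda(Q')^2\le Cr^d$, Jensen's inequality and Lemma 3 bound the expected supremum over $F$ by $C(L^{2m}J_0^mr^d\log J_0)^{1/2}$.

By translation invariance of $\mathcal V_L$, the same supremum bounds the integral when $\Phi_{J_0}$ is shifted by a fixed curve, and hence also bounds any average over such shifts. Lemma 4 now gives

$$
E\Omega_L\le CL^mJ_0^{-(m_c-m)/2}\log^{d+1}J_0\le CL^{-c}.
$$

This is summable over powers of two. By Fubini's theorem, for almost every $\Phi$ there are signs such that $\Omega_L\le\epsilon_0$ for all large $L$. Fix such $\Phi$ and signs.

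*Step* 2. Given $J_1$, we construct a density $f\le C_f$, supported in $S_r$, such that

$$
\int\omega fF(\Phi_{J_1})\,\mathrm d\lambda=0\qquad(F\in\mathcal V_L). \tag{8}
$$

Write $F$ for $F(\Phi_{J_1})$. We have $\operatorname{clip}(F)=1-\int_{-1}^11(F\le u)\,\mathrm du$, and the choice $F=0$ shows that $|\int\omega\,\mathrm d\lambda|\le\Omega_L$. Hence $|\int\omega\operatorname{clip}(F)\,\mathrm d\lambda|\le3\Omega_L$. Since $(1-y)_+\ge1-\operatorname{clip}(y)$ for all $y$,

$$
\int_{S_r}(1-\omega F)_+\,\mathrm d\lambda\ge1-4\epsilon_0\qquad(F\in\mathcal V_L). \tag{9}
$$

By Lemma 3, the restriction of $\mathcal V_L$ to $\mathcal H_{J_1}$ has a finite basis $F_1,\ldots,F_N$. As $\chi$ ranges over the measurable functions from $S_r$ to $[0,1]$, the vectors

$$
\Big(\int\chi\omega F_1\,\mathrm d\lambda,\ldots,\int\chi\omega F_N\,\mathrm d\lambda,\int\chi\,\mathrm d\lambda\Big)
$$

form a compact convex set that contains the origin.

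Suppose that this set misses the ray $\{0\}\times[1-4\epsilon_0,\infty)$. Strict separation then yields an $F$ such that $\int\chi(1-\omega F)\,\mathrm d\lambda<1-4\epsilon_0$ for every $\chi$. Here the last coefficient of the separating functional has been normalized to one, which is possible because the choice $\chi=0$ forces it to be positive. Taking $\chi=1(\omega F<1)$ contradicts (9). Some $\chi$ therefore gives a point on the ray, and $f=\chi/\int\chi\,\mathrm d\lambda$ has the required properties.

*Step* 3. Let $L$ be the least power of two that exceeds $\log n$, and choose $J_1$ so that $\sup_\theta\|\Phi(\theta)-\Phi_{J_1}(\theta)\|_\infty\le n^{-2}$. Use the density from Step 2 and the functionals $g_\pm=\pm\delta\psi_r$, where $\delta=cr^s$. For small $c$, both models belong to $\mathcal P_s(\Phi)$.

Let $\varphi$ be the $N(0,\sigma^2)$ density. The densities of one observation under the two models differ by

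$$
\{\varphi(y-\delta)-\varphi(y+\delta)\}\int\omega f\prod_{l=1}^m\varphi\{w_l-\Phi(\theta)(t_l)\}\,\mathrm d\lambda(\theta).
$$

Replacing $\Phi$ by $\Phi_{J_1}$ changes the $L^1$ norm of this difference by $O(n^{-2})$. With $H_j$ the orthonormal Hermite polynomials,

$$
\varphi(w-x)=\varphi(w)\sum_{j\ge0}(x/\sigma)^jH_j(w/\sigma)/(j!)^{1/2}.
$$

Expand each of the $m$ factors in this way. By (8), every term with $\max_lj_l\le L$ vanishes. Let $B$ bound $\|\Phi_{J_1}(\theta)\|_\infty/\sigma$ uniformly in $\theta$ and $J_1$. By the Cauchy–Schwarz inequality and Parseval's identity, for each $t$ the integral has $L^1(\mathrm dw)$ norm at most

$$
\Big(\sum_{\max_lj_l>L}\ \prod_{l=1}^m\frac{B^{2j_l}}{j_l!}\Big)^{1/2}\le\Big\{\frac{me^{mB^2}B^{2L+2}}{(L+1)!}\Big\}^{1/2}=o(n^{-2}).
$$

The total variation distance between the two laws of the whole sample therefore tends to zero. Since $|g_+-g_-|=2\delta$ on $S_r$, the two losses of any estimate add up to at least $2\delta^2$. One of the two risks is thus at least $\delta^2\{1-o(1)\}$, and $\delta^2\asymp(\log n)^{-2s\gamma\eta}$. □

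*Proof of Theorem* 3. Let $\mathcal W$ be the space of polynomials of degree at most $m$ in finitely many of the standardized scores $\langle x,\phi_k\rangle/a_k$. Let $\|F\|_*$ be the root mean square of $F$ when these scores are independent standard normal variables. Linear functionals on $\mathcal H_{J_1}$ are combinations of point evaluations, so every $F\in\mathcal W$ agrees on $\mathcal H_{J_1}$ with a member of $\mathcal V_1$.

*Step* 1. We show that, almost surely, there is $c_0>0$ such that

$$
\lambda\{|F(\Phi)|>c_0\}\ge3/5\qquad(F\in\mathcal W,\ \|F\|_*=1). \tag{10}
$$

For a given $J_0$, let $F_1,\ldots,F_N$ be a basis of the members of $\mathcal W$ that involve only the first $J_0$ scores. At distinct points $\theta_1,\ldots,\theta_N$, these scores form a nondegenerate Gaussian vector, because $\rho$ has a spectral density. Hence $\det[F_j\{\Phi(\theta_i)\}]\ne0$ almost surely.

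By Fubini's theorem, almost surely this holds for every $J_0$ and $\lambda^N$-almost every tuple. No nonzero $F$ in the span of $F_1,\ldots,F_N$ can then vanish on a subset of $S$ of positive measure. By compactness of the unit sphere of this span, there is $c_1>0$, depending on $J_0$ and $\Phi$, such that

$$
\lambda\{|F(\Phi)|\le c_1\|F\|_*\}\le1/10
$$

for all such $F$.

By Lemma 4 with $\omega=1$ and $L=1$, we can almost surely fix $J_0$ such that $\Gamma\le1/10$. Take $F\in\mathcal W$ with $\|F\|_*=1$, and let $J_1$ be large enough to include all its variables. Let $F_z$ be obtained by fixing the standardized scores beyond $J_0$ at a standard normal vector $z$. Then $\|F_z\|_*^2$ is a nonnegative polynomial in $z$ with degree at most $2m$ and mean one.

A nonzero polynomial $P$ of degree at most $q$ in a Gaussian vector satisfies $\mathrm{pr}(|P|\le uE|P|)\le Cqu^{1/q}$, with $C$ absolute (Carbery & Wright, 2001). So $\mathrm{pr}(\|F_z\|_*\le c_2)\le1/10$ for some $c_2>0$ that depends only on $m$. With $c_0=c_1c_2$, and in the notation of Lemma 4,

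$$
\int\mathrm{pr}_G\{|F(\Phi_{J_0}+G_{J_0,J_1})|\le c_0\}\,\mathrm d\lambda\le1/5 .
$$

Now $1(|F|\le c_0)=1(F-c_0\le0)+1(-F-c_0\le0)-1$. Passing to $\Phi_{J_1}$ therefore changes the left-hand side by at most $2\Gamma\le1/5$, which proves (10).

*Step* 2. Let $H_j$, for multi-indices $j$ with $|j|\le m$, be the product Hermite basis of $\mathcal W$. Put

$$
\Lambda_r^2=\sum_j\Big\{\int\psi_rH_j(\Phi)\,\mathrm d\lambda\Big\}^2,
$$

so that $|\int\psi_rF(\Phi)\,\mathrm d\lambda|\le\Lambda_r\|F\|_*$.

The expectation $E[H_j\{\Phi(\theta)\}H_j\{\Phi(\theta')\}]$ factorizes over $k$. The factors with $k\le k_0$ are bounded, and those with $k>k_0$ equal $\rho\{\tau_k(\theta-\theta')\}^{j_k}$. The sum over $j$ of the absolute values of these expectations is thus at most

$$
C\Big[1+\sum_k\rho\{\tau_k(\theta-\theta')\}\Big]^m\le C|\theta-\theta'|^{-m/\gamma}.
$$

Averaging over the signs leaves only pairs of points in the same cube. Since $m/\gamma<d$, we obtain $E\Lambda_r^2\le Cr^{d-m/\gamma}$. Hence $\Lambda_r\to0$ almost surely along $r=2^{-i}$.

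*Step* 3. By (10) and $\lambda(S_r)\ge9/10$, we have $\int|\psi_rF(\Phi)|\,\mathrm d\lambda\ge c_0\|F\|_*/2$. Given $\epsilon'\in(0,1)$, we can therefore choose $r$ and the signs so that

$$
\Big|\int\psi_rF(\Phi)\,\mathrm d\lambda\Big|\le\epsilon'\int|\psi_rF(\Phi)|\,\mathrm d\lambda\qquad(F\in\mathcal W).
$$

The Hahn–Banach theorem in $L^1(\lambda)$ gives a function $u$ with $|u|\le\epsilon'$ and $\int(1+u)\psi_rF(\Phi)\,\mathrm d\lambda=0$ for all $F\in\mathcal W$.

Take $f$ proportional to $1+u$, with $\epsilon'$ small, and let $g$ be a small multiple of $\psi_r$. Then (3) holds with $\Phi_J$ in place of $\Phi$, and hence for $\Phi$ by Proposition 1.

In the two-point model, the conditional probability of $(y,w)$ given $X$ and the times is

$$
2^{-m-1}\{1+yg(X)/\sigma^2\}\prod_{l=1}^m\{1+w_lX(t_l)/\sigma^2\}.
$$

By (3), its expectation over $X$ is unchanged when $g$ is replaced by zero. □

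*Proof of Theorem* 4. (a) We have $E\hat u=v\langle f,Kf\rangle$, where $v=v_1\cdots v_m$. Also $E\hat v=v_1\int K_1(\theta,\theta)f\,\mathrm d\lambda\asymp J^{-2\nu}$. Both variances are $O(J^C/n)$, which is smaller than every negative power of $J$.

If $m>m_c$, then (5), (7) and the Cauchy–Schwarz inequality give $\langle f,\bar Kf\rangle\asymp h^d$. By Lemma 2, $\langle f,Kf\rangle\asymp J^{-m_c}$. If $m\le m_c$, Lemma 2 gives $\langle f,Kf\rangle=O(J^{\epsilon-m})$ for every $\epsilon>0$. The claim follows in both cases.

(b) Put $q=\lfloor m_c\rfloor+1$ and $N=(q+1)J$. For $x\in\mathcal H_N$ and $j=0,1$, define

$$
P_j(x)=\int\|\Phi_N(\theta)-x\|^{2j}\prod_{l=1}^q\langle\Pi_lx,\Phi(\theta)\rangle^2f(\theta)\,\mathrm d\lambda(\theta).
$$

These are polynomials in $x$ whose coefficients are linear in moments of order at most $2q+2\le m$ of the scores of $X$. Each moment has an unbiased estimator with variance $O(1/n)$, namely an average of products $\prod_lW_{il}\phi_{k_l}(T_{il})$. Take $J\asymp n^a$ with $a>0$ small. With probability tending to one, the resulting estimators satisfy $|\hat P_j-P_j|\le n^{-1/4}/3$ throughout $\|x\|\le J$. We work on this event.

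Fix $0<\kappa'<\min(2\gamma,q-m_c)$, and set

$$
\hat{\mathcal M}=\{x\in\mathcal H_N:\ \|x\|\le J,\ \hat P_1(x)+n^{-1/4}\le J^{-\kappa'}\hat P_0(x)\}.
$$

If $x\in\hat{\mathcal M}$, then $P_1(x)<J^{-\kappa'}P_0(x)$. Since the weight in the integrals is nonnegative, $x$ lies within $J^{-\kappa'/2}$ of $\Phi_N(S)$.

Conversely, let $x\in\Phi_N(S)$. By Lemma 1(c), (4), (5) and the Lipschitz continuity of $\Phi$,

$$
P_0(x)\ge cJ^{-4\nu q}h^d,\qquad P_1(x)\le CJ^{-4\nu q}(h^{d+2}+J^{-q}\log^{2q}J).
$$

For small $a$ and large $n$, it follows that $J^{-\kappa'}P_0(x)-P_1(x)\ge2n^{-1/4}$, so $x\in\hat{\mathcal M}$. Finally, Lemma 1(a) gives $\sup_\theta\|\Phi(\theta)-\Phi_N(\theta)\|\le CJ^{-\nu}\log J$. □

## 5. TECHNICAL LEMMAS

An event indexed by $J$ is called overwhelming if its complement has probability $O(J^{-A})$ for every $A$. We write $U\prec V$ if the event $U\le J^\epsilon V$ is overwhelming for every $\epsilon>0$.

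**LEMMA 1.** *The following events are overwhelming.*

(a) *For all $k\le(m+1)J$, the field $Z_k$ and its derivatives up to order two are bounded by $\log J$ at all points $\tau_k\theta$, with $\theta$ in a fixed ball containing $S$.*

(b) $\sup_\theta\|\Phi_{2J}(\theta)-\Phi_J(\theta)\|_\infty\le J^{-\nu}\log J$.

(c) $\max_{l\le m}\sup_{\theta,\theta'}|K_l(\theta,\theta')-\bar K_l(\theta,\theta')|\le J^{-1/2}\log J$.

*Proof.* By Fernique's theorem, the $C^2$ norm of $Z_k$ on a unit cube has Gaussian tails. A union bound over polynomially many cubes and indices gives (a).

At fixed arguments, the difference in (b) is a centred Gaussian variable with variance $O(J^{-2\nu})$. The difference in (c) is a sum of $J$ independent centred subexponential variables with weights $O(1/J)$. Each therefore exceeds half the stated bound with probability at most $2\exp(-c\log^2J)$. On the event in (a), both functions have Lipschitz constants polynomial in $J$. A union bound over a net of polynomial size completes the proof. □

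**LEMMA 2.** *For every $m$, $\|K\|_{op}\prec h^d+J^{-m}$. If $m>m_c$, then*

$$
\|K-\bar K\|_{op}\prec h^d\{J^{-1/2}+J^{-(m-m_c)/2}\}.
$$

*Proof.* We use the following consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). Let $M_k$ be independent positive semidefinite $N\times N$ matrices with $\|M_k\|_{op}\le B$ and $\|\sum_k EM_k\|_{op}\le\mu$. Then

$$
\mathrm{pr}\Big\{\Big\|\sum_k(M_k-EM_k)\Big\|_{op}\ge u\Big\}\le2N\exp\Big(-\frac{u^2}{2B\mu+2Bu/3}\Big). \tag{11}
$$

The variance bound used here follows from $M_k^2\preceq BM_k$.

To reduce to matrices, partition $S$ into polynomially many cells of diameter at most $J^{-A}$. Replace $\xi_k$ by zero if the bound in Lemma 1(a) fails for that $k$. Otherwise, replace it on each cell by its value at a fixed point of the cell. The modified fields are independent and bounded by $\log J$.

The kernels $\bar K_l$ change uniformly by $O(J^{\gamma+1-A})$, and so do the $K_l$ on an overwhelming event. For large $A$ these changes are negligible. It thus suffices to prove (12) below for the modified fields, whose operators are matrices of polynomial size.

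Put $K^{(0)}=1$ and $K^{(l)}=K_1\cdots K_l$. Condition on the fields in the first $l-1$ bands. Then $K^{(l)}$ is the sum over $k\in I_l$ of the independent positive semidefinite kernels

$$
(a_k^2/v_l)\,\xi_k(\theta)K^{(l-1)}(\theta,\theta')\xi_k(\theta').
$$

Each has operator norm at most $CJ^{-1}\log^2J\,\|K^{(l-1)}\|_{op}$. Their means add up to the kernel $K^{(l-1)}\bar K_l$. By (4), (5) and the Schur test, its operator norm is at most $Ch^d\log^{2m}J$. Hence (11) gives

$$
\|K^{(l)}-K^{(l-1)}\bar K_l\|_{op}\prec\left(h^d\|K^{(l-1)}\|_{op}/J\right)^{1/2}+\|K^{(l-1)}\|_{op}/J .
$$

In particular, $\|K^{(l)}\|_{op}\prec h^d+\|K^{(l-1)}\|_{op}/J$. Starting from $\|K^{(0)}\|_{op}=1$, induction yields

$$
\|K^{(l)}\|_{op}\prec h^d+J^{-l},\qquad\|K-K^{(m-1)}\bar K_m\|_{op}\prec h^d(\varrho^{1/2}+\varrho), \tag{12}
$$

where $\varrho=J^{-1}+J^{m_c-m}$.

Finally, for the original fields, Lemma 1(c) and the Schur test give $\|K^{(m-1)}\bar K_m-\bar K\|_{op}\prec J^{-1/2}h^d$. □

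The suprema below are taken over finite-dimensional families of Borel functions, or countable unions of such families, and are therefore universally measurable.

**LEMMA 3.** *The restriction of $\mathcal V_L$ to $\mathcal H_J$ has dimension at most $(2L^2J)^m$. For $x_1,\ldots,x_N\in\mathcal H_J$, real weights $w_i$ and independent uniform signs $e_i$,*

$$
E\sup_{F\in\mathcal V_L}\Big|\sum_{i=1}^Ne_iw_i1\{F(x_i)\le0\}\Big|\le C\Big\{L^{2m}J^m\log(N+1)\sum_{i=1}^Nw_i^2\Big\}^{1/2}.
$$

*Proof.* If $x\in\mathcal H_J$ and $0\le j\le L$, then $x^j\in\mathcal H_{LJ}$, so

$$
x(t)^j=\sum_{k\le LJ}\phi_k(t)\langle x^j,\phi_k\rangle .
$$

All the functionals $x\mapsto x(t)^j$ thus lie in a space of dimension at most $(L+1)LJ$, which proves the first claim.

The sets $\{F\le0\}$ generated by a linear space of dimension $q$ have Vapnik–Chervonenkis dimension at most $q$. They induce at most $(N+1)^q$ subsets of any $N$ points (Devroye et al., 1996, Ch. 13). The second claim now follows from the maximal inequality for finitely many sub-Gaussian variables. □

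For $J\le J'$, let $G_{J,J'}=\sum_{J<k\le J'}a_kz_k\phi_k$, where the $z_k$ are standard normal variables, independent of each other and of everything else. Probability over these variables alone is denoted by $\mathrm{pr}_G$.

**LEMMA 4.** *Let $m<m_c$, and let $\omega:S\to[-1,1]$ be measurable and independent of $\Phi$. With $J_0\le J_1$ powers of two, define*

$$
\Gamma=\sup_{J_1\ge J_0}\ \sup_{F\in\mathcal V_L}\Big|\int\omega\big[1\{F(\Phi_{J_1})\le0\}-\mathrm{pr}_G\{F(\Phi_{J_0}+G_{J_0,J_1})\le0\}\big]\,\mathrm d\lambda\Big| .
$$

*There is a constant $C$, not depending on $L$, $J_0$ or $\omega$, such that for all $J_0\ge C$,*

$$
E\Gamma\le CL^mJ_0^{-(m_c-m)/2}\log^{d+1}J_0 .
$$

*Proof.* We first treat a single scale. Let

$$
\Gamma_J=\sup_{F\in\mathcal V_L}\Big|\int\omega\big[1\{F(\Phi_{2J})\le0\}-\mathrm{pr}_G\{F(\Phi_J+G_{J,2J})\le0\}\big]\,\mathrm d\lambda\Big| .
$$

Tile $\mathbb R^p$ by cubes of side $\ell=J^{-\gamma}\log^2J$. Divide them into $2^p$ classes so that distinct cubes in the same class are at least $\ell$ apart. It suffices to bound the contribution of one class.

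Draw a point $\vartheta_Q$ from the normalized restriction of $\lambda$ to each cube $Q$ of positive measure in the class. By Jensen's inequality, the expected supremum can only increase if the integral is replaced by the sum of the integrand over the $\vartheta_Q$, with weights $\lambda(Q)$.

Condition on these points, on $\omega$ and on $\Phi_J$. The Gaussian array $\{\xi_k(\vartheta_Q):J<k\le2J\}$ has polynomially many entries. By (A1) and (A2), its covariance matrix differs entrywise from the identity by at most $C\exp(-c\log^2J)$. By Pinsker's inequality, its law is within $O(J^{-A})$ in total variation of that of an independent standard normal array, for every $A$.

The supremum is bounded by one. At a cost of $O(J^{-A})$, we may therefore take the increments $\Phi_{2J}(\vartheta_Q)-\Phi_J(\vartheta_Q)$ to be independent copies of $G_{J,2J}$. The summands are then independent and centred. Symmetrization, Lemma 3 applied in $\mathcal H_{2J}$, and the bound $\sum_Q\lambda(Q)^2\le C\ell^d$ give

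$$
E\Gamma_J\le C(L^{2m}J^m\ell^d\log J)^{1/2}+O(J^{-A})\le CL^mJ^{-(m_c-m)/2}\log^{d+1}J . \tag{13}
$$

Now fix $F$ and $J_1$. For powers of two $J$ between $J_0$ and $J_1$, put

$$
\mu_J=\int\omega\,\mathrm{pr}_G\{F(\Phi_J+G_{J,J_1})\le0\}\,\mathrm d\lambda .
$$

For $J<J_1$, condition on $G_{2J,J_1}$ in both $\mu_J$ and $\mu_{2J}$. The functional $F(\cdot+G_{2J,J_1})$ again belongs to $\mathcal V_L$, so $|\mu_{2J}-\mu_J|\le\Gamma_J$. This bound does not depend on $F$ or $J_1$. Telescoping gives $\Gamma\le\sum_{i\ge0}\Gamma_{2^iJ_0}$, and summing (13) completes the proof. □
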